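# Why Are Accuracy-Based Voting Weights Almost Never Optimal Under Log Loss? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision and crowdsourcing replace expensive labels with the votes of noisy labeling functions (LFs), often combined by a weighted majority vote. An and Dasgupta [2026] proved that weights computed from LF accuracies and class frequencies alone minimize log loss on only a measure zero set of problems. Nearly all of their proof is spent showing that the set of feasible problems has positive volume, by a case analysis involving graph Laplacians and Cayley graphs. We replace that step with one formula and obtain a self-contained proof that fits on a page. It needs neither their assumption of at least three LFs and three classes nor their upper bound on the accuracies, and it identifies the only exceptional case. The same argument extends to confusion matrices.

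## 1 INTRODUCTION

When expert labels are too costly, one can collect votes from several cheap, unreliable labeling functions (LFs) and aggregate them. A weighted majority vote does this by giving each LF a weight. Common choices of weights use at most the LF accuracies and the class frequencies. They ignore the *pattern distribution*, which records how often each combination of votes occurs. How often can such weights be the best ones?

For log loss, the main theorem of An and Dasgupta [2026, Theorem 6.3] says almost never. Fix the accuracies and class frequencies, and draw a pattern distribution uniformly from the set $T$ of those compatible with them. Then any fixed nontrivial weights are optimal with probability zero. Their theorem assumes $p\ge 3$ LFs, $k\ge 3$ classes, and accuracies at most $(1+1/\sqrt{p(p-1)})^{-1}$.

Optimality imposes linear equations on the pattern distribution, so the set where given weights are optimal is easily seen to be thin. The work lies in showing that $T$ is not also thin. We do this with one observation: **if the label is uniformly random given the votes, then every accuracy and every class frequency equals $1/k$, whatever the votes are.** Probability mass that is split evenly among the labels can therefore be moved between any two vote combinations without changing those statistics. Such moves reach every direction in the simplex of pattern distributions.

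This paper contributes the following.

1. A short proof of the measure zero theorem, directly from the definitions (Sections 4 and 5).
2. The theorem for all $p\ge1$ and $k\ge2$ without the accuracy bound, with its one exception determined exactly. This includes the extension conjectured in Section 8.1 of [An and Dasgupta, 2026].
3. A version for confusion matrices, a direction raised in their Section 9 (Section 6).

## 2 RELATED WORK

Much of the theory of voting weights assumes that the LFs are independent given the label. In that setting, Nitzan and Paroush [1982] show that log-odds weights are optimal for binary decisions, and Berend and Kontorovich [2014] bound the error of the resulting rule. Dawid and Skene [1979] describe each LF by a confusion matrix. Li and Yu [2014] analyze the one-coin version of that model, whose posterior is a weighted majority vote. Purificato et al. [2026] give conditions under which the unweighted vote is optimal for 0-1 loss.

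The adversarial approach of Balsubramani and Freund [2015] drops independence. An and Dasgupta [2024] study it under log loss, relate it to logistic regression, and characterize the optimal vote by moment matching. That characterization is the usual likelihood equation for an exponential family, and we rederive it as Lemma 4.1.

The closest work, and the only earlier proof of the theorem that we know of, is Appendix J of [An and Dasgupta, 2026]. We keep its plan of comparing the dimensions of two sets, and its idea of perturbing the one-coin Dawid-Skene distribution. Our treatment of the optimal set is a variant of their Lemma J.2. The difference is in the perturbation. They construct $k^p$ perturbations, each removing all the mass of one pattern, with separate constructions according to how many classes receive votes. They then prove affine independence using Laplacians of connected graphs, among them Cayley graphs of symmetric groups. Lemma 5.1 below replaces all of this (their Theorem J.3 and Sections J.1–J.7).

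Our perturbation is the simplest case of adjusting a table to a prescribed margin by least squares, an idea going back to Deming and Stephan [1940]. The point here is that this adjustment leaves the accuracies and class frequencies unchanged.

## 3 PRELIMINARIES

We use the setting and notation of An and Dasgupta [2026]. There are $p\ge1$ LFs and $k\ge2$ classes, and $\Delta_n$ is the probability simplex in $\mathbb R^n$. A *pattern* is a list of $p$ votes. Enumerate the $\tau=k^p$ patterns as $\pi_1,\dots,\pi_\tau\in[k]^p$, so that $\pi_{tj}$ is the vote of LF $j$ in pattern $t$.

A joint distribution of pattern and label is a table $z=(z_{t\ell})\in\Delta_{\tau k}$. Its LF accuracies, class frequencies and pattern distribution are given by linear maps $A$ and $D$:

$$
[Az]_j=\sum_{t}z_{t\pi_{tj}},\qquad [Az]_{p+\ell}=\sum_t z_{t\ell},\qquad [Dz]_t=\sum_\ell z_{t\ell}, \tag{1}
$$

for $j\in[p]$, $\ell\in[k]$ and $t\in[\tau]$. Throughout, we fix accuracies $b^*\in(0,1)^p$ and class frequencies $w^*\in\Delta_k\cap(0,1)^k$. The true distribution $\eta$ satisfies $A\eta=(b^*;w^*)$, so its pattern distribution lies in

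$$
T=\{Dz:\ z\in\Delta_{\tau k},\ Az=(b^*;w^*)\}.
$$

### 3.1 WEIGHTED MAJORITY VOTES

A vector $\theta\in\mathbb R^{p+k}$ holds one weight per LF and one bias per class. On pattern $t$, class $\ell$ receives the score

$$
[A^\top\theta]_{t\ell}=\theta_{p+\ell}+\sum_{j:\,\pi_{tj}=\ell}\theta_j .
$$

The vote predicts the softmax of the scores. Together with a pattern distribution $\alpha$, this gives a joint distribution:

$$
\widehat g^{(\theta)}_{t\ell}=\frac{\exp([A^\top\theta]_{t\ell})}{\sum_{\ell'}\exp([A^\top\theta]_{t\ell'})},\qquad g^{(\theta),\alpha}_{t\ell}=\alpha_t\,\widehat g^{(\theta)}_{t\ell}. \tag{2}
$$

Let $\mathcal G$ be the family of all these joint distributions. (An and Dasgupta parametrize $\mathcal G$ so that $\alpha$ is strictly positive. The distinction matters only on the boundary of $\Delta_\tau$, which has volume zero.)

Adding a constant to all class biases does not change the vote. We call $\theta$ *trivial* if it is zero up to such a shift, that is, if $\theta=(\mathbf 0_p;c\mathbf 1_k)$ for some $c\in\mathbb R$.

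## 4 WHEN ARE GIVEN WEIGHTS OPTIMAL?

Let $\alpha=D\eta$. The weights $\theta$ are *optimal* if $g^{(\theta),\alpha}$ minimizes $D_{KL}(\eta\|g)$ over $g\in\mathcal G$.

**Lemma 4.1.** *The weights $\theta$ are optimal if and only if*

$$
Ag^{(\theta),\alpha}=(b^*;w^*). \tag{3}
$$

*Proof.* Up to a term depending only on $\eta$, the divergence $D_{KL}(\eta\|g^{(\theta),\alpha'})$ equals $D_{KL}(\alpha\|\alpha')+L(\theta)$, where

$$
L(\theta)=-\sum_{t,\ell}\eta_{t\ell}\log\widehat g^{(\theta)}_{t\ell}
=\sum_t\alpha_t\log\sum_\ell\exp([A^\top\theta]_{t\ell})-\theta^\top(b^*;w^*).
$$

The first summand is minimized at $\alpha'=\alpha$, so $\theta$ is optimal exactly when it minimizes $L$. The function $L$ is convex, and its gradient is $Ag^{(\theta),\alpha}-(b^*;w^*)$. □

## 5 HOW OFTEN ARE ACCURACY-BASED WEIGHTS OPTIMAL?

If $\theta$ depends only on $b^*$ and $w^*$, it stays fixed as $\alpha$ varies. By Lemma 4.1, it is optimal on the set

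$$
O^\theta=\{\alpha\in\Delta_\tau:\ Ag^{(\theta),\alpha}=(b^*;w^*)\}\subseteq T.
$$

Write $vol$ for $(\tau-1)$-dimensional volume in the hyperplane $\sum_t\alpha_t=1$. As in [An and Dasgupta, 2026], the quantity of interest is

$$
Pr(\theta\text{ is optimal}\mid b^*,w^*)=\frac{vol(O^\theta)}{vol(T)}.
$$

We begin with the denominator.

**Lemma 5.1.** $vol(T)>0$.

*Proof.* Draw a label from $w^*$. Given the label, let each LF $j$ independently vote for it with probability $b_j^*$, and otherwise vote for a uniformly random wrong class. The resulting joint distribution $q$, which is the one-coin Dawid-Skene model, has strictly positive entries and satisfies $Aq=(b^*;w^*)$.

Take any $r\in\mathbb R^\tau$ with $\sum_t r_t=0$ and $\|r\|_\infty\le k\min_{t,\ell}q_{t\ell}$, and set

$$
z_{t\ell}=q_{t\ell}+\frac{r_t}{k}. \tag{4}
$$

The entries of $z$ are nonnegative and sum to one, and $Dz=Dq+r$. By (1), each coordinate of $Az$ adds up exactly one entry of $z$ from each pattern. It therefore differs from the same coordinate of $Aq$ by $\sum_t r_t/k=0$. Hence $Dq+r\in T$, so $T$ contains a neighborhood of $Dq$ in the hyperplane. □

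**Theorem 5.2.** *Let $p\ge1$, $k\ge2$, $b^*\in(0,1)^p$ and $w^*\in\Delta_k\cap(0,1)^k$. Let $\theta$ depend only on $b^*$ and $w^*$. Then*

$$
Pr(\theta\text{ is optimal}\mid b^*,w^*)=0,
$$

*unless $\theta$ is trivial and $(b^*;w^*)=\mathbf 1_{p+k}/k$. In that case the probability is $1$.*

*Proof.* By Lemma 5.1, the probability is well defined, and it is zero unless $vol(O^\theta)>0$. Suppose that $vol(O^\theta)>0$.

The left side of (3) is linear in $\alpha$, and a proper affine subspace of the hyperplane has volume zero. So (3) holds on the whole hyperplane. Taking $\alpha$ to be the point mass on pattern $t$ gives

$$
\widehat g^{(\theta)}_{t\pi_{tj}}=b_j^*\quad\text{and}\quad \widehat g^{(\theta)}_{t\ell}=w_\ell^*\qquad\text{for all }t,j,\ell .
$$

For any $j$ and $\ell$, some pattern has $\pi_{tj}=\ell$, so $b_j^*=w_\ell^*$. Since $w^*$ sums to one, all of these numbers equal $1/k$, and so does every $\widehat g^{(\theta)}_{t\ell}$.

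Thus all classes have equal scores on every pattern. Switching the vote of LF $j$ from class 2 to class 1 changes the difference between those two scores by $2\theta_j$, so $\theta_j=0$ for each $j\in[p]$. The scores are then the class biases, which must be equal. Hence $\theta$ is trivial.

Conversely, a trivial $\theta$ has $Ag^{(\theta),\alpha}=\mathbf 1_{p+k}/k$ for every $\alpha\in\Delta_\tau$. If this vector is $(b^*;w^*)$, then $O^\theta=T=\Delta_\tau$. □

Theorem 6.3 of An and Dasgupta [2026] is the case in which $p,k\ge3$, the accuracies obey their bound, and $\theta$ has a nonzero entry. That last hypothesis must be read with equal class biases counted as zero, as they do just before their Corollary 6.4. Read literally, it admits $\theta=(\mathbf 0_p;\mathbf 1_k)$ at $(b^*;w^*)=\mathbf 1_{p+k}/k$, where the probability is $1$. Theorem 5.2 shows that trivial weights at this one point are the only exception under either reading.

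Their Corollary 6.4 also follows, now for all $p\ge1$ and $k\ge2$ and without the accuracy bound.

**Corollary 5.3.** *Majority vote, $\theta=\mathbf 1_{p+k}$, is optimal with probability $0$. If $(b^*;w^*)\ne\mathbf 1_{p+k}/k$, the same holds for the one-coin Dawid-Skene weights*

$$
\theta_j=\log\frac{(k-1)b_j^*}{1-b_j^*},\qquad \theta_{p+\ell}=\log w_\ell^* .
$$

## 6 DOES KNOWING THE CONFUSION MATRICES HELP?

The proof of the main theorem is complete. We now apply formula (4) when more is known about each LF. Fix $w^*$ as before, along with confusion matrices with positive entries,

$$
C^j_{m\ell}=Pr(\text{LF }j\text{ votes }m\mid\text{the label is }\ell).
$$

Replace the constraint $Az=(b^*;w^*)$ by $Bz=c^*$, where

$$
[Bz]_{jm\ell}=\sum_{t:\,\pi_{tj}=m}z_{t\ell},\qquad c^*_{jm\ell}=w_\ell^*\,C^j_{m\ell}.
$$

A vote now has weights $\theta\in\mathbb R^{pk^2}$ and is defined by (2) with $B$ in place of $A$. This family includes the general Dawid-Skene posterior. The proof of Lemma 4.1 applies unchanged, so the feasible and optimal sets become

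$$
T_C=\{Dz:\ z\in\Delta_{\tau k},\ Bz=c^*\},\qquad O_C^\theta=\{\alpha\in\Delta_\tau:\ Bg^{(\theta),\alpha}=c^*\}.
$$

The constraints determine the marginal distribution of each LF's vote. We therefore use the volume $vol_H$ of the affine space $H\subset\mathbb R^\tau$ of vectors with those marginals.

**Theorem 6.1.** *Let $p,k\ge2$. Then $vol_H(T_C)>0$. If some LF is not independent of the label, then $vol_H(O_C^\theta)=0$ for every $\theta$ depending only on $w^*$ and the confusion matrices.*

The proof follows the same two steps as in Section 5 and is given in Appendix A.

## 7 CONCLUSION AND LIMITATIONS

Near the one-coin Dawid-Skene distribution, accuracies and class frequencies place no constraint on the pattern distribution. Optimality of fixed weights, apart from one degenerate case, imposes a nontrivial linear equation on it. These two facts give the measure zero theorem.

Like the original, our proof needs $b^*$ and $w^*$ to have entries in $(0,1)$. Some such condition is necessary: two LFs of accuracy $1$ always agree, which forces $vol(T)=0$. The theorem also concerns only exact optimality under log loss. It gives no lower bound on the excess loss, and it does not address 0-1 loss.

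## References

Steven An and Sanjoy Dasgupta. Convergence Behavior of an Adversarial Weak Supervision Method. In *Proceedings of the 40th Conference on Uncertainty in Artificial Intelligence*, PMLR 244:1–49, 2024.

Steven An and Sanjoy Dasgupta. When and How Often is Weighted Majority Vote Optimal Under Log Loss? In *Proceedings of the 42nd Conference on Uncertainty in Artificial Intelligence*, PMLR 337:87–132, 2026.

Akshay Balsubramani and Yoav Freund. Optimally Combining Classifiers Using Unlabeled Data. In *Proceedings of the 28th Conference on Learning Theory*, PMLR 40:211–225, 2015.

Daniel Berend and Aryeh Kontorovich. Consistency of Weighted Majority Votes. In *Advances in Neural Information Processing Systems*, volume 27, pages 3446–3454, 2014.

A. Philip Dawid and Allan M. Skene. Maximum Likelihood Estimation of Observer Error-Rates Using the EM Algorithm. *Journal of the Royal Statistical Society, Series C*, 28(1):20–28, 1979.

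W. Edwards Deming and Frederick F. Stephan. On a Least Squares Adjustment of a Sampled Frequency Table When the Expected Marginal Totals are Known. *The Annals of Mathematical Statistics*, 11(4):427–444, 1940.

Persi Diaconis and Bernd Sturmfels. Algebraic Algorithms for Sampling from Conditional Distributions. *The Annals of Statistics*, 26(1):363–397, 1998.

Hongwei Li and Bin Yu. Error Rate Bounds and Iterative Weighted Majority Voting for Crowdsourcing. arXiv:1411.4086, 2014.

Shmuel Nitzan and Jacob Paroush. Optimal Decision Rules in Uncertain Dichotomous Choice Situations. *International Economic Review*, 23(2):289–297, 1982.

Antonio Purificato, Maria Sofia Bucarelli, Anil Kumar Nelakanti, Andrea Bacciu, Fabrizio Silvestri, and Amin Mantrach. The Majority Vote Paradigm Shift: When Popular Meets Optimal. In *International Conference on Artificial Intelligence and Statistics*, 2026. arXiv:2502.12581.

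## A PROOF OF THEOREM 6.1

The distribution $q_{t\ell}=w_\ell^*\prod_j C^j_{\pi_{tj}\ell}$ has positive entries and satisfies $Bq=c^*$. Thus $H=Dq+V$, where

$$
V=\Big\{r\in\mathbb R^\tau:\ \sum_{t:\,\pi_{tj}=m}r_t=0\ \text{ for all }j,m\Big\}.
$$

For every sufficiently small $r\in V$, formula (4) defines a distribution $z$ with $Bz=Bq$ and $Dz=Dq+r$. Hence $vol_H(T_C)>0$.

Now suppose that $vol_H(O_C^\theta)>0$. The linear equations $Bg^{(\theta),\alpha}=c^*$ then hold on all of $H$, so

$$
\sum_{t:\,\pi_{tj}=m}r_t\,\widehat g^{(\theta)}_{t\ell}=0\qquad\text{for all }r\in V\text{ and all }j,m,\ell. \tag{5}
$$

Let patterns $s$ and $u$ differ only in the vote of LF $i$. Choose $j\ne i$, and let $m$ be the vote of LF $j$ in both. Change that vote to some $m'\ne m$ in both patterns, obtaining $s'$ and $u'$. With $e_t$ denoting the standard basis vectors of $\mathbb R^\tau$, set

$$
r=e_s-e_u-e_{s'}+e_{u'}.
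$$

This is the familiar four-cell move for tables with fixed margins (see, e.g., [Diaconis and Sturmfels, 1998]), and it lies in $V$. Indeed, in the marginal of LF $j$, the term for $s$ cancels that for $u$, and $s'$ cancels $u'$. In every other marginal, $s$ cancels $s'$ and $u$ cancels $u'$.

For this $r$, $j$ and $m$, equation (5) reads $\widehat g^{(\theta)}_{s\ell}=\widehat g^{(\theta)}_{u\ell}$. Any two patterns are joined by single-vote changes, so $\widehat g^{(\theta)}_{t\ell}$ does not depend on $t$.

Finally, take any $\alpha\in O_C^\theta$. The distribution $g^{(\theta),\alpha}$ has the prescribed class frequencies and confusion matrices, and under it the label is independent of the pattern. Hence every LF is independent of the label, which proves the contrapositive of the second claim. □
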